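# A TIGHT LOWER BOUND ON THE SIZE OF EXACT LINEAR PROGRAMS FOR *s*-REGULAR SINGLE MACHINE SEQUENCING

Claude

*Autonomous unpublished manuscript*

An instance of the $n$-job single machine problem with release dates is $s$-regular if every job is available once any $s$ jobs have been processed. For such instances and $s\ge2$, Dyer and Wolsey (1990) gave a linear program with $O(n^s)$ inequalities that minimises any positively weighted sum of start times. We show that for each fixed $s\ge 2$ this size is best possible up to a constant factor. There are $s$-regular instances for which every exact linear program with constraints independent of the weights has $\Omega(n^s)$ inequalities, whatever additional variables it uses.

For all $2\le s\le n$ the worst-case size lies between $(n/(12s))^s$ and $(17n/s)^s$. Without a regularity assumption it is $2^{\Theta(n)}$.

## 1. Introduction

We ask how small a linear program can be if it is to solve a given single machine problem with release dates for all choices of the job weights. Dyer and Wolsey [4, Theorem 2.8] solve $s$-regular problems by a linear program $(P_s)$ with one nonnegative variable for each sequence of $s$ initial jobs. They regard $O(n^2)$ variables as the practical limit, and obtain more economical sets of variables for $s=1$. One might hope that a better choice of variables would avoid the enumeration for larger $s$. We prove that for fixed $s\geq 2$, in the worst case, no choice reduces the number of inequalities by more than a constant factor.

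For the polyhedron without release dates see Queyranne [13], and for the quality of the time-indexed relaxations of [4] see Goemans et al. [7]. We know of no published lower bound for formulations of $s$-regular problems. Lower bounds on the size of linear programs go back to Yannakakis [16] and Fiorini et al. [5]. In scheduling, Tiwary, Verdugo and Wiese [15] obtain $2^{\Omega(n/\log n)}$ for makespan on identical machines. Gajarský, Hliněný and Tiwary [6] exclude formulations of size $f(k)n^{O(1)}$ for stable sets of size $k$, without determining the exponent. For explicit $n$-dimensional 0-1 polytopes, Göös, Jain and Watson [8] obtain $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta [12] have recently reached $2^{\Omega(n)}$, for knapsack polytopes among others. Their result may offer another route to our exponential bound for unrestricted instances. Our main concern is the exact exponent $s$, and we use none of these bounds.

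In Section 2 we state the main theorem and compress $(P_s)$ so as to improve its dependence on $s$. In Section 3 we prove a lower bound for a polytope defined by partial sums. In Section 4 we obtain this polytope as an affine image of the convex hull of the optimal schedules of an $s$-regular problem. The upper and lower bounds are compared in Section 5.

## 2. Exact linear programs for *s*-regular problems

An *instance* consists of jobs $N=\{1,\dots,n\}$ with processing times $p_j>0$ and release dates $r_j\ge0$. A *schedule* is a vector $t\ge r$ of start times for which the intervals $[t_j,t_j+p_j)$ are disjoint. For weights $w>0$ the problem is

$$(R)\qquad z(w)=\min\Big\{\sum_{j\in N}w_jt_j:\ t\text{ is a schedule}\Big\}.$$

**Smith's Rule** [14]. If all remaining jobs are available when the machine becomes free, it is optimal to process them without idle time in order of nonincreasing $w_j/p_j$. If these ratios are distinct, no other continuation is optimal.

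**Notation.** (i) For a sequence $\sigma$ of distinct jobs, $t^*(\sigma)$ is the time at which $\sigma$ ends when its jobs are processed first, each as early as possible. For the empty sequence it is $0$.

(ii) $x^+=\max\{x,0\}$, $\operatorname{sgn}0=0$ and $\mathbf 1=(1,\dots,1)$.

(iii) $[C]$ is $1$ if condition $C$ holds and $0$ otherwise.

**Definition 2.1.** An instance is *$s$-regular* if $t^*(\sigma)\ge r_j$ for all $j\in N$ and all sequences $\sigma$ of length $s$.

This is Definition 2.5 of [4], required for all weights. It holds whenever $\max_j r_j\le s\min_j p_j$. Every instance is $n$-regular.

**Definition 2.2.** A polyhedron $Q$ in variables $(t,v)$, with $t\in\mathbb R^n$, is *exact at $w$* if

$$\min\{w\cdot t:(t,v)\in Q\}=z(w).$$

It is *exact* if this holds for all $w>0$. Its *size* is the number of inequalities describing it, including sign constraints. Equations and variables are not counted. We let $\varphi(n,s)$ be the maximum, over $s$-regular instances with $n$ jobs, of the least size of an exact polyhedron.

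Thus $Q$ may depend on $p$ and $r$ in any way, but not on $w$. The program $(P_s)$ shows that $\varphi(n,s)=O(n^s)$ for $s\ge2$. Its sequence variables can be aggregated into a flow, by the usual passage from dynamic programs to linear programs [10].

**Proposition 2.3.** *For $2\le s\le n$,*

$$\varphi(n,s)\le n^2+s^2\sum_{k=1}^s\binom nk2^k .$$

**Proof.** Form a network whose nodes are the pairs $(S,\tau)$, where $S$ is the job set of a sequence $\sigma$ of length at most $s$ and $\tau=t^*(\sigma)$. For $|S|<s$ and $j\notin S$, an arc $(S,\tau,j)$ leads from $(S,\tau)$ to $(S\cup\{j\},\max\{\tau,r_j\}+p_j)$.

If $S\neq\emptyset$, then $\tau=r_j+\sum_{i\in S'}p_i$ for some $j\in S'\subseteq S$. So each $S$ occurs in at most $s2^{|S|}$ nodes, and at most $s^2\binom nk2^k$ arcs enter nodes with $|S|=k$.

Let $f\ge0$ be a unit flow from $(\emptyset,0)$ to the nodes with $|S|=s$, and impose

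$$\delta_{jk}\ge\sum_{(S,\tau):\ j,k\notin S}f_{S,\tau,j},\qquad \delta_{jk}+\delta_{kj}=1,\qquad\text{for } j\ne k,\tag{1a}$$

$$t_k=\sum_{(S,\tau,j):\ k\notin S}(r_j-\tau)^+f_{S,\tau,j}+\sum_{j\ne k}p_j\delta_{jk},\qquad\text{for }k\in N,\tag{1b}$$

where the sums involving $f$ run over arcs. This system has at most the stated size.

Exactness follows as in [4]. Given $w$, number the jobs by Smith's rule. Paths through the network correspond to sequences $\sigma$ of length $s$. Let $t^\sigma$ be the earliest schedule that starts with $\sigma$ and continues in index order, and let $\delta^\sigma_{jk}=[j\text{ precedes }k]$ in this schedule. By regularity there is no idle time after $\sigma$, so the path together with $(t^\sigma,\delta^\sigma)$ satisfies (1). By Smith's rule, $z(w)=\min_\sigma w\cdot t^\sigma$.

Conversely, take a feasible solution and write $f$ as a convex combination of paths with coefficients $\mu_\sigma$. For $k<j$, we have $\delta^\sigma_{jk}=1$ exactly when the path adds $j$ to a set not containing $k$. Hence (1a) gives $\delta_{jk}\ge\sum_\sigma\mu_\sigma\delta^\sigma_{jk}$ for $k<j$. By (1b), $w\cdot t$ is a linear function of $f$ plus

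$$\sum_{k<j}w_jp_k+\sum_{k<j}(w_kp_j-w_jp_k)\delta_{jk}.$$

The coefficients of the $\delta_{jk}$ are nonnegative. Therefore $w\cdot t\ge\sum_\sigma\mu_\sigma\, w\cdot t^\sigma\ge z(w)$. □

Our main result is a corresponding lower bound. It needs only nearly equal processing times and nearly equal weights.

**Theorem 2.4.** *Let $s\ge2$, $m\ge2$ and $n\ge2ms+1$ be integers. There is an $s$-regular instance with $n$ jobs for which every polyhedron that is exact at all $w$ in some neighbourhood of $\mathbf 1$ has size at least $(m/3)^s$. The data are integers not exceeding $n^{3s+9}$, and satisfy*

$$\max_j r_j\le s\min_jp_j,\qquad \max_jp_j\le(1+n^{-2})\min_jp_j .$$

The proof occupies Sections 3 and 4.

## 3. A polytope of partial sums

Let $A_1,\dots,A_s$ be disjoint sets of $m\ge2$ elements each, and let $A=A_1\times\dots\times A_s$. We also regard $a\in A$ as the set $\{a_1,\dots,a_s\}$. Each element $j$ carries a real number $x_j$, and we assume that for every $i$,

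$$|x_j-x_k|>\sum_{l<i}\Big(\max_{h\in A_l}x_h-\min_{h\in A_l}x_h\Big),\qquad\text{for distinct }j,k\in A_i.\tag{2}$$

Put $X_i(a)=\sum_{l\le i}x_{a_l}$, with $X_0(a)=0$. For $j\in A_i$ define

$$y_j(a)=[a_i=j],\qquad u_j(a)=[a_i=j]\,X_{i-1}(a).$$

Let $Z\subseteq\mathbb R^{2ms}$ be the convex hull of the points $(y(a),u(a))$, $a\in A$. For an affine function $F$ we abbreviate $F(y(a),u(a))$ to $F(a)$.

We first derive a family of valid inequalities for $Z$. A *labelling* $\lambda$ assigns $\lambda_j\in\{-1,0,1\}$ to each element $j$. The label acts as a guess of whether the partial sum preceding $j$ is below, equal to or above that of a reference point $b$.

**Proposition 3.1.** *For each $b\in A$ and each labelling $\lambda$ there is an affine function $F=F_{b,\lambda}$ such that:*

(i) *$F\ge0$ on $Z$;*

(ii) *$F(b)>0$;*

(iii) *$F(a)=0$ whenever $X_s(a)>X_s(b)$ and*

$$\lambda_{a_i}=\operatorname{sgn}\big(X_{i-1}(a)-X_{i-1}(b)\big)\qquad\textit{for all }i\textit{ with }a_i\ne b_i.\tag{3}$$

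**Proof.** Let $\varepsilon$ be the least positive value of $|X_i(a)-X_i(b)|$ over all $a$ and $i$. For $j\in A_i$ put $d_j=x_j-x_{b_i}$. Define

$$F=\varepsilon+\sum_{i=1}^s\ \sum_{j\in A_i\setminus\{b_i\}}\Big\{\big(|d_j|-d_j-\varepsilon[\lambda_j=0]\big)y_j+(\operatorname{sgn}d_j-\lambda_j)\big(u_j-X_{i-1}(b)\,y_j\big)\Big\}.$$

Then $F(b)=\varepsilon$, which is (ii).

Take $a\ne b$, and let $J=\{i:a_i\ne b_i\}$ and $D_i=X_i(a)-X_i(b)$. For $i\in J$, condition (2) gives $|d_{a_i}|>|D_{i-1}|$. So $D_i=D_{i-1}+d_{a_i}$ is nonzero, it has the sign of $d_{a_i}$, and

$$|D_i|=|d_{a_i}|+(\operatorname{sgn}d_{a_i})D_{i-1}.$$

Since $\sum_{i\in J}d_{a_i}=D_s$, we obtain

$$F(a)=\varepsilon-D_s+\sum_{i\in J}\big(|D_i|-\lambda_{a_i}D_{i-1}-\varepsilon[\lambda_{a_i}=0]\big).$$

As $D_i=D_{i-1}$ for $i\notin J$, the sum $\sum_{i\in J}(|D_i|-|D_{i-1}|)$ telescopes to $|D_s|$. Hence

$$F(a)=\varepsilon+(|D_s|-D_s)+\sum_{i\in J}\big(|D_{i-1}|-\lambda_{a_i}D_{i-1}-\varepsilon[\lambda_{a_i}=0]\big).\tag{4}$$

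For $i=\min J$ we have $D_{i-1}=0$. The corresponding summand is $-\varepsilon$ if $\lambda_{a_i}=0$, and $0$ otherwise. For every other $i\in J$ we have $|D_{i-1}|\ge\varepsilon$. The summand is then nonnegative, and it vanishes if $\lambda_{a_i}=\operatorname{sgn}D_{i-1}$. Both (i) and (iii) follow. □

The next lemma is the covering argument of Yannakakis [16].

**Lemma 3.2.** *Suppose $Z$ is an affine image of a polyhedron of size $q$. Then there are sets $B_1,\dots,B_q\subseteq A$ with the following property. If $F$ is affine, $F\ge0$ on $Z$ and $F(b)>0$, then for some $l$ we have $b\in B_l$ and $F>0$ on $B_l$.*

**Proof.** Fix a preimage of each point $(y(a),u(a))$, and let $\beta_l(a)\ge0$ be its slack in the $l$th inequality. Put $B_l=\{a:\beta_l(a)>0\}$. By linear programming duality there are $\mu_l\ge0$ with

$$F(a)=\min_ZF+\sum_l\mu_l\beta_l(a)\qquad\text{for all }a\in A.$$

If $F(b)>\min_ZF$, choose $l$ with $\mu_l\beta_l(b)>0$. Otherwise $F>0$ on all of $A$, and any $B_l$ containing $b$ will do. One exists: $Z$ is not a single point, so the first case applies to some nonnegative affine function that is not minimised at $b$. □

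We shall choose $\lambda$ at random. Different points $a$ may require different labels on the same element in (3). This does no harm, as we show by a coupling of the kind introduced by McDiarmid [11].

**Lemma 3.3.** *Consider a family of patterns, each consisting of a set $S$ of elements and a prescribed label for each element of $S$. Let $\lambda$ be a uniformly random labelling, and let $W$ contain each element independently with probability $1/3$. Then*

$$\Pr(\lambda\text{ agrees with some pattern})\ \ge\ \Pr(S\subseteq W\text{ for some pattern}).$$

**Proof.** Take $\lambda$ and $W$ independent. For a set $T$ of elements, let $\mathcal E_T$ be the event that some pattern agrees with $\lambda$ on $S\cap T$ and has $S\setminus T\subseteq W$. It suffices to show that $\Pr(\mathcal E_{T\cup\{j\}})\ge\Pr(\mathcal E_T)$ for $j\notin T$.

Condition on all random choices at elements other than $j$, and consider the patterns whose requirements at those elements are met. If there are none, both events fail. If one of them does not involve $j$, both events hold. Otherwise $\mathcal E_T$ has conditional probability exactly $1/3$, and $\mathcal E_{T\cup\{j\}}$ has conditional probability at least $1/3$. □

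As in Kaibel and Weltge [9], we now bound the contribution of a single set of the cover. The count by disjoint events is in the spirit of the set-pair inequality [3] and of the encoding argument in [1].

**Lemma 3.4.** *For every $B\subseteq A$ and a uniformly random labelling $\lambda$,*

$$\sum_{b\in B}\Pr(F_{b,\lambda}>0\text{ on }B)\le3^s .$$

**Proof.** Fix $b\in B$ and let $B(b)=\{a\in B:X_s(a)>X_s(b)\}$. For each $a\in B(b)$, condition (3) is a pattern on the set $a\setminus b$. By Proposition 3.1(iii) and Lemma 3.3,

$$\Pr(F_{b,\lambda}>0\text{ on }B)\le\Pr\big(\text{no }a\in B(b)\text{ has }a\setminus b\subseteq W\big).$$

The event on the right is independent of the event $b\subseteq W$, which has probability $3^{-s}$. So the right-hand side equals

$$3^s\Pr\big(b\subseteq W,\text{ and no }a\in B(b)\text{ has }a\subseteq W\big).$$

By (2), $X_s$ takes distinct values on $A$. The last event therefore says that $b$ is the unique maximiser of $X_s$ among the members of $B$ contained in $W$. These events are disjoint for different $b$, so their probabilities sum to at most $1$. □

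**Theorem 3.5.** *If (2) holds, every polyhedron having $Z$ as an affine image has size at least $(m/3)^s$.*

**Proof.** Take $B_1,\dots,B_q$ from Lemma 3.2. By Proposition 3.1, for every $b$ and $\lambda$ there is an $l$ with $b\in B_l$ and $F_{b,\lambda}>0$ on $B_l$. Averaging over $\lambda$, summing over $b$ and using Lemma 3.4,

$$m^s\le\sum_{l=1}^q\sum_{b\in B_l}\Pr(F_{b,\lambda}>0\text{ on }B_l)\le q\,3^s.\qquad\square$$

**Example 3.6.** Condition (2) holds if the values on $A_i$ are $0,m^{i-1},\dots,(m-1)m^{i-1}$. Then $a$ is an $s$-digit number in base $m$, and $X_{i-1}(a)$ is its residue modulo $m^{i-1}$.

Take $m=10$, $s=3$, $b=555$ and $a=753$. Here $\varepsilon=1$, $J=\{1,3\}$ and $(D_1,D_2,D_3)=(-2,-2,198)$. Give the units digit $3$ the label $0$. By (4), $F(a)$ is $0$, $1$ or $4$ according as the hundreds digit $7$ has label $-1$, $0$ or $1$.

## 4. An *s*-regular problem with $m^s$ optimal schedules

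Let $s,m,n$ be as in Theorem 2.4, so that $s<n/4$. We divide the jobs into $s$ groups. The data will force each schedule that is optimal for $w=\mathbf 1$ to begin with one job from each group. The release dates are then tuned so that $m^s$ such choices have the same cost.

Job $j$ belongs to group $g(j)=\min\{s,\lceil j/(2m)\rceil\}$. The *candidates* of group $i$ are

$$A_i=\{j\text{ even}:\ 2m(i-1)<j\le2mi\}.$$

All other jobs are *markers*. If $j$ is a candidate, then $j-1$ and $j+1$ are markers. Set

$$E=n^{3s+2},\qquad G=3n^2E,\qquad L=n^3G,$$

and define the processing times by

$$p_j=L+g(j)G+j\,n^{3g(j)}.\tag{5}$$

They increase strictly with $j$, and the last term in (5) is at most $E$.

Every marker has release date $sL$. A candidate $j\in A_i$ has release date

$$r_j=T_i+\rho_j,\qquad T_i=\sum_{l=i+1}^s(L+lG+2E),$$

where

$$\rho_j=\begin{cases}E-\dfrac{n^3}{n-s+1}\dbinom j2,&\text{if }i=1,\\[3mm] n^{3i}\left((n-1-s+i)\,j-\dbinom j2\right),&\text{if }i\ge2.\end{cases}\tag{6}$$

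Since $j<n$ and $s<n/4$, we have $0\le\rho_j\le E$ in both cases. As $s^2G+(2s+1)E\le L$, it follows that

$$(s-i)L\le r_j\le(s-i+1)L,\qquad\text{for }j\in A_i.\tag{7}$$

All release dates are thus at most $sL$, and all processing times exceed $L$. So the instance is $s$-regular.

For $a\in A$, define $t^a$ as follows. The jobs $a_s,a_{s-1},\dots,a_1$ start at their release dates. The other jobs follow $a_1$ in index order without idle time, so that

$$t^a_k=r_{a_1}+p_{a_1}+\sum_{l<k,\ l\notin a}p_l,\qquad\text{for }k\notin a.\tag{8}$$

This is a schedule. Indeed, job $a_{i+1}$ ends by time $T_{i+1}+L+(i+1)G+2E=T_i\le r_{a_i}$, and job $a_1$ ends after time $sL$.

**Lemma 4.1.** *The sum $\sum_kt^a_k$ has the same value $V$ for all $a\in A$.*

**Proof.** Let

$$c_j=\sum_{k\ne j}\min\{p_j,p_k\}=\sum_{k<j}p_k+(n-j)p_j.$$

Removing from all pairs of jobs those that meet $a$, we find

$$\sum_{l<k,\ \ l,k\notin a}p_l=\sum_{l<k}p_l-\sum_{i=1}^s\big(c_{a_i}-(s-i)p_{a_i}\big).$$

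If $j$ and $j+1$ lie in group $i$, then $p_{j+1}-p_j=n^{3i}$ and $c_{j+1}-c_j=(n-1-j)n^{3i}$. Hence on group $i$ the quantity $c_j-(s-i)p_j$ differs by a constant from

$$\gamma_j=n^{3i}\left((n-1-s+i)\,j-\binom j2\right).$$

By (8), up to a term independent of $a$, the sum $\sum_kt^a_k$ equals

$$\big((n-s+1)\rho_{a_1}+(n-s)n^3a_1-\gamma_{a_1}\big)+\sum_{i=2}^s(\rho_{a_i}-\gamma_{a_i}).$$

By (6), the first term is $(n-s+1)E$ and the others are zero. □

**Proposition 4.2.** *The optimal schedules for $w=\mathbf 1$ are exactly the schedules $t^a$, $a\in A$.*

**Proof.** For any schedule $t$, let $\theta_h$ be the start time and $g_h$ the group of the job in position $h$. Write $\mathbf g=(g_1,\dots,g_n)$ and $\Phi(\mathbf g)=\sum_h(n-h)g_h$. By (5),

$$\theta_h\ge\sum_{l<h}(L+g_lG),\qquad\text{and so}\qquad \sum_kt_k\ge\binom n2L+G\,\Phi(\mathbf g).\tag{9}$$

All the schedules $t^a$ have the same group sequence $\mathbf g^*$, namely $s,s-1,\dots,1$ followed by the remaining entries in nondecreasing order. In $t^a$, the start time $\theta_h$ exceeds its bound in (9) by at most $2hE$. As $n(n+1)E<G$ and $\Phi(\mathbf g^*)+1\le n^3$,

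$$V<\binom n2L+G\big(\Phi(\mathbf g^*)+1\big)\le\binom n2L+L.\tag{10}$$

Now let $t$ be any schedule with $\sum_kt_k\le V$. We show that $t=t^a$ for some $a$.

Since $\theta_h\ge(h-1)L$ for all $h$, (10) forces $\theta_h<hL$ for all $h$. Hence none of the first $s$ jobs is a marker, and (7) gives

$$g_h\ge s+1-h,\qquad\text{for }h=1,\dots,s.\tag{11}$$

Also $\Phi$ is integer valued, so (9) and (10) give $\Phi(\mathbf g)\le\Phi(\mathbf g^*)$.

We claim that $\mathbf g^*$ is the only minimiser of $\Phi$ among its rearrangements satisfying (11). Take a minimiser, and suppose $h\le s$ is the first position at which (11) is strict. The first $h$ entries all exceed $s+1-h$, so the value $s+1-h$ occurs at a later position. Exchanging it with the entry in position $h$ preserves (11) and decreases $\Phi$, a contradiction. Thus (11) holds with equality throughout. The remaining entries are nondecreasing, because exchanging an inverted pair would again decrease $\Phi$. This proves the claim, and so $\mathbf g=\mathbf g^*$.

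Therefore $t$ begins with $a_s,\dots,a_1$ for some $a\in A$. These jobs start no earlier than in $t^a$, and all other jobs start at or after $r_{a_1}+p_{a_1}$. The processing times are distinct, so Smith's rule gives $\sum_kt_k\ge\sum_kt^a_k=V$, with equality only if $t=t^a$. □

The markers allow us to read the coordinates of $Z$ from the start times. Put

$$x_j=-r_j\quad\text{for }j\in A_1,\qquad x_j=p_j\quad\text{for }j\in A_2\cup\dots\cup A_s.$$

**Proposition 4.3.** *These values satisfy (2), and there is an affine map sending $t^a$ to $(y(a),u(a))$ for every $a\in A$.*

**Proof.** By (5) and (6), the values on $A_l$ are distinct and lie in an interval of length less than $n^{3l+2}$. This gives (2) for $i=1$. For $i\ge2$, the right-hand side of (2) is less than $(i-1)n^{3i-1}<n^{3i}$, while the left-hand side is at least $n^{3i}$.

Let $j\in A_i$ and $t=t^a$. By (8), $t_{j+1}-t_{j-1}$ equals $p_{j-1}$ if $j=a_i$, and $p_{j-1}+p_j$ otherwise. Hence

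$$y_j(a)=1-\frac{t_{j+1}-t_{j-1}-p_{j-1}}{p_j}.\tag{12}$$

If $i=1$, then $u_j(a)=0$. Let $i\ge2$. If $j\ne a_i$, then $t_j=t_{j-1}+p_{j-1}$. If $j=a_i$, then $t_j=r_j$, and (8) gives

$$t_{j-1}+p_{j-1}=r_{a_1}+p_{a_1}+\sum_{k<j}p_k-\sum_{l<i}p_{a_l}=\sum_{k<j}p_k-X_{i-1}(a).$$

In both cases

$$u_j(a)=\Big(\sum_{k<j}p_k-r_j\Big)y_j(a)-(t_{j-1}+p_{j-1}-t_j).\tag{13}$$

Equations (12) and (13) define the map. □

**Proof of Theorem 2.4.** Let $Q$ have size $q$ and be exact near $\mathbf 1$. Let $Q_0$ be the face of $Q$ on which $\sum_kt_k=V$. It is obtained by adding an equation, so it also has a description of size $q$.

Fix $c\in\mathbb R^n$. The linear program over $Q$ has a finite value for all weights near $\mathbf 1$. Hence for all sufficiently small $\eta>0$,

$$\min_Q\,(\mathbf 1+\eta c)\cdot t=V+\eta\min_{Q_0}c\cdot t .$$

On the other hand, $z(w)$ is a minimum over the finitely many earliest schedules of the job sequences. So by Proposition 4.2, for small $\eta>0$,

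$$z(\mathbf 1+\eta c)=V+\eta\min_{a\in A}c\cdot t^a .$$

Thus every linear function has the same minimum on the polyhedra $\operatorname{proj}_t(Q_0)$ and $\operatorname{conv}\{t^a:a\in A\}$, and they coincide. By Proposition 4.3, $Z$ is an affine image of $Q_0$. Theorem 3.5 now gives $q\ge(m/3)^s$.

Finally, $L<p_j\le L+(s+1)G\le(1+n^{-2})L$ and $r_j\le sL$ for all $j$. Multiplying the data by $n-s+1$ only changes the unit of time. It makes them integers not exceeding $nsL\le n^{3s+9}$. □

## 5. A comparison of upper and lower bounds

**Corollary 5.1.** *For all $2\le s\le n$,*

$$\Big(\frac n{12s}\Big)^s\le\varphi(n,s)\le\Big(\frac{17n}s\Big)^s .$$

*In particular, $\varphi(n,s)=\Theta(n^s)$ for each fixed $s\ge2$.*

**Proof.** If $n\ge12s$, apply Theorem 2.4 with $m=\lfloor(n-1)/(2s)\rfloor\ge n/(4s)$. If $n<12s$, it suffices that $\varphi(n,s)\ge1$. This holds because $z(w)$ is not linear in $w$ when all release dates are zero.

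For the upper bound, use $\sum_{k\le s}\binom nk\le(en/s)^s$ and $n^2\le(2en/s)^s$ in Proposition 2.3. They give

$$\varphi(n,s)\le(s^2+1)(2en/s)^s\le(6en/s)^s.\qquad\square$$

So the size of $(P_s)$ has the optimal order at every fixed level $s\ge2$. Already for 3-regular problems, $O(n^2)$ inequalities do not suffice in any space of variables.

**Corollary 5.2.** *For arbitrary instances with $n\ge33$ jobs, the worst-case size of a smallest exact polyhedron satisfies*

$$(8/3)^{\lfloor(n-1)/16\rfloor}\le\varphi(n,n)\le n^2(3^n+1).$$

**Proof.** Take $m=8$ and $s=\lfloor(n-1)/16\rfloor$ in Theorem 2.4, and $s=n$ in Proposition 2.3. □

The same instances limit what can be gained from a few 0-1 variables.

**Corollary 5.3.** *Consider the instance of Theorem 2.4. Suppose a mixed 0-1 program has constraints independent of $w$, objective $w\cdot t$ and optimal value $z(w)$ for all $w$ near $\mathbf 1$. If it has $q$ inequalities and $k$ binary variables, then $2^k(q+1)\ge(m/3)^s$.*

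**Proof.** Fixing the binary variables gives at most $2^k$ polyhedra of size $q$. Keep those on which the minimum of $\sum_jt_j$ is $z(\mathbf 1)$, and take their optimal faces. By the perturbation argument in the proof of Theorem 2.4, the projections of these faces are bounded, and the convex hull of their union is $\operatorname{conv}\{t^a:a\in A\}$.

Balas's disjunctive formulation [2] represents this convex hull using one homogenised copy of each system and one nonnegative multiplier per copy. It has size at most $2^k(q+1)$. Now apply Proposition 4.3 and Theorem 3.5. □

With the parameters of Corollary 5.2, it follows that exact mixed 0-1 formulations of $(R)$ of polynomial size need $\Omega(n)$ binary variables in the worst case.

## 6. Concluding remarks

For fixed $s\ge2$, the worst-case number of inequalities in an exact linear program for an $s$-regular problem is of the same order as the number of initial sequences. The constants $12$ and $17$, and the base of the exponential in Corollary 5.2, have not been optimised.

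The bounds count inequalities, so they leave room for descriptions with few variables and many inequalities that are generated by separation, as in [4, Section 3]. They also rely on exactness, and say nothing about relaxations with a fixed relative error. Finally, Lemma 3.2 is particular to linear programs. We do not know whether exact semidefinite formulations can achieve an exponent smaller than $s$.
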